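# Exact Privacy at the Square of the Mixing Time: Matching Bounds for Black-Box Metropolis Implementations of the Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling the exponential mechanism with a Markov chain usually gives only $(\epsilon,\delta)$-differential privacy. Seeman, Reimherr and Slavković proposed removing $\delta$ by perfect simulation, at a cost in runtime. We determine how large the cost of removing $\delta$ has to be. Suppose the base measure is finite, and a Metropolis chain with symmetric proposals is known to mix in $\tau$ steps from every starting point on every dataset. Fix $\epsilon\le 1$ and a total variation tolerance in $(0,1/2]$. We give an implementation that satisfies $\epsilon$-DP, with the mechanism's own $\epsilon$, and stops after a fixed number $O(\tau^2)$ of steps. It needs no atom, no minimizer and no regularity of the loss. We then consider all implementations that see the data only through loss evaluations and a minimizer. For large $\tau$, small $\delta$ and a worst-case data-independent proposal, each of them needs $\Omega(\tau\min\{\tau,\log(1/\delta)\})$ expected evaluations. In this model, therefore, the usual burn-in is optimal up to constants until $\delta$ reaches $e^{-\Theta(\tau)}$, and from there $\delta=0$ costs only a constant factor more.

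## 1 Introduction

### 1.1 Problem setup

The exponential mechanism [2] satisfies pure differential privacy, but its output distribution can seldom be sampled directly. If a Markov chain for it mixes in $\tau$ steps on every dataset, then $O(\tau\log(1/\delta))$ steps give $(\epsilon,\delta)$-DP [4]. This bound diverges as $\delta\to0$.

Seeman, Reimherr and Slavković [1] pursue $\delta=0$ for uniformly ergodic Metropolis chains. They place an artificial atom at the confidential minimizer and apply perfect simulation. They argue that privacy guarantees trade off against runtime, and note that their method suffers from the curse of dimensionality.

Their evidence for the trade-off is a comparison of particular algorithms, which leaves two questions. Is the trade-off forced on every algorithm? And how cheaply can $\delta=0$ be reached when a mixing time is all that is known? We answer both, up to constant factors, for algorithms that use the loss as a black box.

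### 1.2 Contributions

Let $\alpha$ be the permitted total variation distance from the ideal mechanism. Throughout, the base measure is finite and the mixing bound $\tau$ holds for all starting points and datasets.

1. We introduce `GuardedChain`. For Metropolis chains with symmetric proposals and $\epsilon\le1$, it satisfies $\epsilon$-DP after a fixed number $O(\tau^2+\tau\log(1/(\alpha\epsilon)))$ of steps (Theorem 1). The dimension, the sample size and the range of the loss enter only through $\tau$.

2. We prove a matching lower bound for black-box implementations, even when they are given a confidential minimizer (Theorem 2). For large $\tau$, for $\alpha,\epsilon\ge2^{-\tau}$ and for $\delta$ below a small multiple of $\epsilon^2$, the optimal worst-case number of loss evaluations is (Corollary 1)
$$
\Theta\Big(\tau\,\min\Big\{\tau,\ \log\frac1\alpha+\log\frac1\delta\Big\}\Big).
$$

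3. We show that neither uniform ergodicity nor a longer run is enough. For general reversible kernels used as black boxes, no function of $\tau$ bounds the cost of $\delta=0$ (Proposition 1). For Metropolis chains with a fixed large $\tau$, the pure privacy loss after $T\ge\tau$ steps can be $\Omega(\epsilon T/\log T)$ (Corollary 2).

4. We show that a standard proposal on the hypercube already forces a cost of $\Omega(\tau^2/\log^2\tau)$ for $\delta=0$ (Proposition 2).

### 1.3 Related literature

Conversions from total variation error to $\delta$ appear in [4, 5, 6]. Earlier routes to $\delta=0$ need information beyond the mixing time. The perfect sampler of Lee, Doucet and Łatuszyński [7], on which [1] builds, needs a known lower bound on the probability of entering an atom. The private samplers of [8, 9, 10] use convexity and regularity of the loss. The purification method of Lin et al. [11] spends extra privacy budget and takes $\log(1/\delta)$ at least of the order of the dimension. On a finite space $\mathcal Y$, Göbel et al. [12] sample exactly in expected time $O(\tau\log(|\mathcal Y|/\mu_{\min}))$, where $\mu_{\min}$ is the smallest stationary probability. Our $O(\tau^2)$ bound involves none of these quantities.

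Göbel et al. also describe a walk whose pointwise convergence takes the square of its total variation convergence time. That example concerns one walk and does not constrain other private algorithms. The query lower bounds of [13] hold with or without privacy, and those of [14] assume that the oracle's answers are privatized. We know of no earlier lower bound showing that, under a mixing guarantee, the cost of a private output must grow as $\delta$ shrinks.

Several of our ingredients are borrowed. Mixing in a little of the base measure is a standard step; see [11]. Our release test is in the spirit of propose-test-release [15]. Lemma 1 combines the counting and separation bounds for reversible chains [16]. The lower bound ends with a packing argument [17], and its losses are relatives of the LeadingOnes function [18]. The new steps are the weight comparison in Algorithm 1 and the planting argument in Lemma 2.

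## 2 Methods

### 2.1 Notation

Logarithms are natural unless marked, and $\log(1/0)=\infty$. The letters $c$ and $C$ denote small and large positive absolute constants, which may differ between statements. We write $\|\lambda-\lambda'\|_{\rm TV}=\sup_A|\lambda(A)-\lambda'(A)|$.

**Definition 1 (Differential privacy [3]).** A family of distributions $\{P_X: X\in\mathcal X^n\}$ is $(\epsilon,\delta)$-DP if $P_X(A)\le e^\epsilon P_{X'}(A)+\delta$ for every event $A$ and all adjacent $X,X'$, that is, datasets differing in one record. The case $\delta=0$ is called $\epsilon$-DP.

**Definition 2 (Exponential mechanism [2]).** Let $\nu$ be a probability measure on $\mathcal Y$. Let the losses $L_X:\mathcal Y\to[0,\infty)$ satisfy $|L_X-L_{X'}|\le\Delta_L$ for adjacent datasets. Put
$$
w_X=\exp\Big(-\frac{\epsilon L_X}{2\Delta_L}\Big),\qquad Z_X=\int w_X\,d\nu,\qquad f_X=\frac{w_X}{Z_X}.
$$
The mechanism releases a draw from $\mu_X=f_X\,\nu$. Adjacent datasets satisfy $f_X\le e^\epsilon f_{X'}$.

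We call $w_X$ the *weight*. A proposal kernel $Q$ is *symmetric* if $\nu(dy)Q(y,dy')$ is a symmetric measure. The Metropolis kernel proposes $y'\sim Q(y,\cdot)$ and accepts with probability $\min\{1,w_X(y')/w_X(y)\}$.

**Definition 3 ($\tau$-mixing).** A mechanism with $\mu_X$-reversible kernels $\Pi_X$ is $\tau$-mixing if
$$
\|\Pi_X^\tau(y,\cdot)-\mu_X\|_{\rm TV}\le\tfrac14\qquad\text{for all }X\text{ and }y.\tag{1}
$$

By the usual contraction argument, the distance after $m\tau$ steps is then at most $2^{-m}$.

**Definition 4 (Black-box implementation).** Fix $\mathcal Y,\nu,\tau,\epsilon,\Delta_L$ and a data-independent symmetric proposal $Q$. An implementation is a randomized algorithm that knows all of these. It receives a minimizer $a_X$ of $L_X$, specified along with the mechanism, and may evaluate $L_X$ at adaptively chosen points. It has no other access to the data, and its computation is unrestricted.

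The following requirements range over all mechanisms whose Metropolis kernels are $\tau$-mixing. The implementation is *$(\epsilon',\delta)$-private* if its output is always $(\epsilon',\delta)$-DP. It is *$\alpha$-accurate* if its output law is always within $\alpha$ of $\mu_X$ in total variation. Its *cost* is its worst-case expected number of evaluations.

We use the following conversion [4, 5]: if the output law is within $\alpha$ of $\mu_X$ for every $X$, then the output is $(\epsilon,(1+e^\epsilon)\alpha)$-DP.

### 2.2 Properties of rapidly mixing reversible chains

Our upper bound uses a number $M$ such that
$$
\nu\Pi_X^\tau\le M\nu\qquad\text{for all }X.\tag{2}
$$
Such a number is often available with no knowledge of the loss. A Metropolis–Hastings kernel satisfies $\Pi_X(y,A)\le Q(y,A)+\mathbf 1_A(y)$, which gives the first three cases below. The last is immediate.

- If $Q$ is symmetric, then $\nu Q=\nu$, and $M=2^\tau$ works.
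- If $\nu Q\le\Gamma\nu$, then $M=(1+\Gamma)^\tau$ works.
- If $Q(y,\cdot)\le\bar q\,\nu$ for all $y$, then $M=1+\tau\bar q$ works.
- If $\mathcal Y$ is finite and $\nu$ is uniform, then $M=|\mathcal Y|$ works.

In all four cases the proposal may depend on the data. Condition (2) limits how fast the chain can concentrate mass, so together with (1) it limits how peaked the target can be.

**Lemma 1.** *Under (1) and (2), $f_X\le2M^2$ holds $\nu$-almost everywhere.*

### 2.3 Private sampling in a fixed number of steps

Pure privacy requires pointwise control of the output density. The obstacle is that a chain can keep climbing into ever smaller sets. This may happen with negligible probability and still produce a huge density. Algorithm 1 takes a checkpoint and refuses to release any state that is far heavier than it.

> **Algorithm 1:** `GuardedChain`
>
> **Input:** $\tau$, $M$, $\epsilon$, $\alpha$. Let $m$ be the least positive integer with $60\,mM^32^{-m}\le\alpha(1-e^{-\epsilon})$.
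>
> 1. Run $m$ independent chains from $\nu$ for $\tau$ steps each. Let $U$ be an endpoint of largest weight.
> 2. Run the chain from $U$ for $m\tau$ further steps, ending at $Y$.
> 3. If $w_X(Y)\le8M^2w_X(U)$, release $Y$ with probability $1-\alpha/2$.
> 4. If $Y$ was not released, release a fresh draw from $\nu$.

**Theorem 1 (`GuardedChain`).** *Let $\epsilon>0$ and $0<\alpha<1$. Suppose the kernels $\Pi_X$ are $\mu_X$-reversible and satisfy (1) and (2). Then Algorithm 1 is $\epsilon$-DP, and its output is within $\alpha$ of $\mu_X$ in total variation. It makes exactly $2m\tau$ transitions, where*
$$
m\le\Big\lceil2\log_2\frac{60M^3}{\alpha(1-e^{-\epsilon})}\Big\rceil .
$$
*For Metropolis chains with symmetric proposals and fixed $\alpha,\epsilon$, this is $(6+o(1))\tau^2$ transitions.*

*Proof idea (full proof in Appendix A.1).* By reversibility, the density of states that pass the test is an expectation over a chain run backwards from the output. The test bounds the integrand by $8mM^3$. Convergence in total variation therefore becomes uniform convergence of densities, and the added mass from $\nu$ absorbs the remaining error.

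We make three remarks. First, the number of transitions is fixed in advance, so it reveals nothing about the data. Second, the algorithm needs neither a minimizer nor $Z_X$. Third, the guarantee covers the released point, and the algorithm must not disclose which step released it.

### 2.4 Limits on private sampling

**Theorem 2.** *Let $\mathcal Y=[0,1]^d$ with Lebesgue measure, for any $d\ge1$. Let $0<\epsilon\le1$ and $\delta\ge0$, and suppose that*
$$
\ell:=\min\{\tau,\ \log(\epsilon/\delta)\}\ge C.
$$
*There is a symmetric, data-independent proposal with the following property. For any $1\le\kappa\le c\,\ell/\log\ell$, every $(\kappa\epsilon,\delta)$-private, $\frac12$-accurate black-box implementation has cost at least $c\,\tau\ell$.*

The parameter $\kappa$ shows that the bound survives a large increase in the privacy budget.

**Corollary 1.** *Let $\tau\ge C$, $2^{-\tau}\le\alpha\le\frac12$, $2^{-\tau}\le\epsilon\le1$ and $0\le\delta\le\epsilon^2/C$. In the worst case over symmetric, data-independent proposals on $[0,1]^d$, the least cost of an $(\epsilon,\delta)$-private, $\alpha$-accurate black-box implementation is*
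$$
\Theta\big(\tau\min\{\tau,\ \log(1/(\alpha\delta))\}\big),
$$
*with absolute constants.*

The proof of Theorem 2 starts from a funnel that leads the chain to a location $\theta$. We add exponentially many decoy funnels, which are hard to find but make $\theta$ unsafe to release. Decoys alone could violate the mixing promise. We therefore also scatter heavy points on a set of volume about $3/\tau$, which guarantees (1). An algorithm can release $\theta$ only after excluding this set with error probability $e^{-\Omega(\ell)}$, and that takes $\Omega(\tau\ell)$ evaluations.

We state this argument in a form that covers both of our examples. In all constructions, a weight $w$ stands for the loss $-(2/\epsilon)\log w$ with $\Delta_L=1$.

**Definition 5 (Funnel family).** Partition $\mathcal Y$ into $G$ cells of equal measure. All sets below are unions of cells, and all functions are constant on cells. Let $\Sigma$ be an alphabet of size $s^2$, where $s\ge2$ is an integer. Give each $y$ a word $x(y)$ over $\Sigma$ of length at most $r$. For $\theta\in\Sigma^r$, let $i_\theta(y)$ be the length of the longest common prefix of $x(y)$ and $\theta$.

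A funnel family with parameters $(s,r,K)$, where $K>0$, consists of:

- a random set $V$ of *active* points and disjoint sets $A_\theta$;
- a constant $\omega\in(0,1]$ and a function $g(y,i)\in(0,1]$ that is nondecreasing in $i\in\{0,\dots,|x(y)|\}$;
- weights $w_{\theta,V}$ with maximum $1$, equal to $\omega$ off $V$, such that
$$
g(y,i_\theta(y))\le w_{\theta,V}(y)\le e^Kg(y,i_\theta(y))\qquad(y\in V).\tag{3}
$$

**Lemma 2.** *Let $Q$ be symmetric with $Q(y,\cdot)\ge\nu/2$ for all $y$. Let $\tau\ge16$, $\epsilon\le1$ and $G\ge\max\{\tau,2t\}$. Draw $\theta$ uniformly and independently of $V$, and run a $(\kappa\epsilon,\delta)$-private implementation on $w_{\theta,V}$ with some point of weight $1$ as its minimizer. Suppose that, with probability at least $1/4$, all of the following hold:*

- *it outputs a point of $A_\theta$;*
- *it makes at most $t$ evaluations;*
- *the active points it evaluates carry at most $s/2$ distinct words.*

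*Then*
$$
\tfrac18e^{-16t/\tau}\le e^{\kappa(2K+1)}\Big(s^{-r}+(2K+1)\frac\delta\epsilon\Big).\tag{4}
$$

The lemma does not require the weights $w_{\theta,V}$ themselves to be $\tau$-mixing. When the kernel may depend on the data, a simpler version of its proof shows that the factor $\log M$ in Theorem 1 is necessary.

**Proposition 1.** *Let $\tau\ge C$, $M\ge\tau^3$ and $\epsilon\le1$. Consider an algorithm on $[0,1]$ that receives a minimizer, evaluates $L_X$, and simulates $\Pi_X$ from states of its choice. Suppose it is $\epsilon$-DP and $\frac12$-accurate for all mechanisms and reversible kernels satisfying (1) and (2). Then its worst-case expected number of calls is at least $c\,\tau\log M$. In particular, without (2) no finite bound in terms of $\tau$ exists.*

## 3 Examples

### 3.1 A tree funnel: the cost of shrinking $\delta$

This example proves Theorem 2. Given a real $\ell\ge C$ and an integer $J\ge1$, put
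$$
k=2\lceil3\log_2\ell\rceil,\qquad s=2^{k/2},\qquad r=\Big\lfloor\frac{\ell}{200k}\Big\rfloor,\qquad D=kr .
$$
Then $s\ge\ell^3$ and $\ell/400\le D\le\ell/200$. Consequently $s^{-r}=2^{-D/2}\le e^{-\ell/1200}$.

Take the binary tree whose nodes $v$ are the bit strings of length at most $D$. Partition $[0,1]^d$ into regions $B_v$ of volume $2^{-|v|}/(D+1)$. Split each $B_v$ into $J$ equal parts $B_{v,1},\dots,B_{v,J}$. These volumes are rational, so the parts can be cut into arbitrarily many equal cells.

With probability $1/2$, the proposal $Q$ draws from $\nu$. Otherwise it moves from the current node to its parent with probability $1/2$ and to each child with probability $1/4$, staying at the node if the chosen neighbor does not exist. It then draws a uniform point of the resulting region. The tree move has density $1/(2\nu(B_v))$ in both directions between $v$ and a child, so $Q$ is symmetric.

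Choose $z_v\in\{1,\dots,J\}$ uniformly and independently for each node, and let $V=\bigcup_vB_{v,z_v}$. For a leaf $\theta$, define
$$
w_{\theta,V}(y)=\begin{cases}64^{-\operatorname{dist}(v,\theta)},&y\in B_{v,z_v},\\[2pt] \omega:=\dfrac{64^{-2D-1}}{J(2D+1)},&y\notin V,\end{cases}
$$
where $\operatorname{dist}$ is distance in the tree. Let $A_\theta=B_\theta$ and $\Sigma=\{0,1\}^k$. The word of a point in $B_v$ is the sequence of complete $k$-bit blocks of $v$.

**Lemma 3.** *These weights form a funnel family with parameters $(s,r,9k)$. For every $\theta$ and $V$, the target gives $A_\theta$ probability at least $0.95$, and the Metropolis chain satisfies (1) for every $\tau\ge J\ell$.*

The same example shows that simply running the chain for longer does not give pure privacy.

**Corollary 2.** *Let $T\ge\tau\ge C$ and $\epsilon\le1$. Consider running $T$ Metropolis steps from $\nu$ or from $a_X$, and then replacing the result by a draw from $\nu$ with some fixed probability at most $1/2$. For some symmetric, data-independent proposal and some $\tau$-mixing mechanism, this procedure is not $(c\,\epsilon T/\log T)$-DP.*

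The example also bears on Theorem 2 of [1]. For a fixed mixture weight, that theorem bounds the expected number of proposals by a constant divided by the smallest acceptance probability. Its kernel is written in terms of the normalized density $f_X$, so as written it lies outside Definition 4. When $\delta=0$, our proof takes $J=1$ and uses the cost only on the weights $w_{\theta,V}$, where the acceptance probability is at least $1/8$ from every state. Hence no private, accurate sampler that works from loss evaluations and a minimizer can attain that bound for all symmetric proposals.

### 3.2 The hypercube: a standard proposal

The tree proposal was designed to make the bound tight. A familiar proposal loses only logarithmic factors. Let $\mathcal Y=\{0,1\}^d$ with uniform $\nu$. Let $Q$ draw from $\nu$ with probability $1/2$ and otherwise flip one uniformly chosen coordinate.

**Proposition 2.** *Fix $0<\epsilon\le1$ and $0<\alpha\le\frac12$. Let $d$ be a sufficiently large power of two, and let $Cd\log^2d\le\tau\le2^{\sqrt d}$. For this proposal, the least cost of an $(\epsilon,0)$-private, $\alpha$-accurate black-box implementation is $\Theta(\tau d)$.*

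At the lower end of the range, this cost is $\Theta(\tau^2/\log^2\tau)$. The proposition also shows that the factor $\log|\mathcal Y|$ paid by the general methods of [11, 12] cannot be avoided in this range, even if exact sampling is not required.

## 4 Discussion

The trade-off between privacy and runtime suggested in [1] applies to every black-box implementation, and it saturates. Each halving of $\delta$ costs order $\tau$ evaluations on average, until $\delta$ is exponentially small in $\tau$. At that point Algorithm 1 removes $\delta$ for the same order of work.

### 4.1 Limitations

Theorem 1 needs a correct mixing bound for every dataset and starting point, and $\tau$ itself usually grows with the dimension. We assume exact arithmetic and exact draws from $\nu$. Algorithm 1 has exact privacy, but it is not an exact sampler.

The lower bounds are worst-case statements about black-box access, and their constants are not optimized. The hard losses are not convex. The bounds do not cover algorithms that know $Z_X$, read individual records, or are promised more structure than (1).

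### 4.2 Future research

Two cases seem most relevant in practice. The first is whether convex losses admit pure privacy at a cost close to $\tau$. The second is whether the lower bound persists for purely local proposals. Our proof uses the uniform component of $Q$ to keep the modified losses rapidly mixing.

## A Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

We omit the subscript $X$ when only one dataset is involved.

**Proof of Lemma 1.** Let $v$ be the density of $\nu\Pi^\tau$ with respect to $\nu$, and put $\varphi=\min\{1,v/f\}$. By (1), $\mu(\varphi)=\int\min\{f,v\}\,d\nu\ge3/4$. Applying (1) again gives $\Pi^\tau\varphi\ge1/2$ everywhere. For any event $A$, condition (2) and reversibility give
$$
M^2\nu(A)\ge\nu\Pi^{2\tau}(A)\ge\int\varphi(x)\,\Pi^\tau(x,A)\,\mu(dx)=\int_A\Pi^\tau\varphi\,d\mu\ge\tfrac12\mu(A).\qquad\blacksquare
$$

**Proof of Theorem 1.** Put $\eta=\alpha/2$ and $\zeta=10mM^32^{-m}$. The choice of $m$ says that
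$$
3\zeta\le\eta(1-e^{-\epsilon}).\tag{5}
$$

*The checkpoint.* Since $U$ is one of $m$ endpoints, (2) shows that it has a density $u\le mM$. We have $\mu(f<1/4)\le1/4$, so by (1) each endpoint satisfies $f\ge1/4$ with probability at least $1/2$. Hence
$$
\mathbb P(f(U)\ge1/4)\ge1-2^{-m}.\tag{6}
$$

*The states that pass the test.* Define
$$
\varphi_y(x)=u(x)\frac{f(y)}{f(x)}\mathbf 1\{f(y)\le8M^2f(x)\},
$$
which takes values in $[0,8mM^3]$. By reversibility of $\Pi^{m\tau}$,
$$
\begin{aligned}
\mathbb P(Y\in A,\ \text{test passes})
&=\iint\mu(dx)\,\Pi^{m\tau}(x,dy)\,\frac{u(x)}{f(x)}\mathbf 1\{f(y)\le8M^2f(x)\}\mathbf 1_A(y)\\
&=\int_Ap_0(y)\,\nu(dy),\qquad\text{where }p_0(y)=\int\varphi_y(x)\,\Pi^{m\tau}(y,dx).
\end{aligned}
$$
Mixing gives $|p_0(y)-\mu(\varphi_y)|\le8mM^32^{-m}$. Also,
$$
\mu(\varphi_y)=f(y)\,\mathbb P\big(f(U)\ge f(y)/(8M^2)\big).
$$
By Lemma 1, $f(y)/(8M^2)\le1/4$ for almost every $y$. So (6) gives $|\mu(\varphi_y)-f(y)|\le2M^22^{-m}$. Together these bounds give $|p_0-f|\le\zeta$ almost everywhere.

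*The output.* The output density is
$$
p=(1-\eta)p_0+\eta+(1-\eta)\Big(1-\int p_0\,d\nu\Big),
$$
and the last bracket lies in $[0,\zeta]$. Writing $\tilde f=(1-\eta)f+\eta$, we obtain
$$
\tilde f-\zeta\le p\le\tilde f+2\zeta .
$$
In particular, the total variation error is $\int(f-p)_+\,d\nu\le\eta+\zeta\le\alpha$.

For adjacent datasets, $\tilde f_X\le e^\epsilon\tilde f_{X'}-\eta(e^\epsilon-1)$. Therefore, by (5),
$$
p_X\le e^\epsilon p_{X'}+(e^\epsilon+2)\zeta-\eta(e^\epsilon-1)\le e^\epsilon p_{X'}
$$
almost everywhere, which is $\epsilon$-DP.

The bound on $m$ follows from $m2^{-m}\le2^{-m/2}$ for $m\ge4$. When $M=2^\tau$ and $\alpha,\epsilon$ are fixed, the definition of $m$ gives $m=3\tau+O(\log\tau)$. $\blacksquare$

### A.2 Proof of Lemma 2

*Heavy cells.* Let $R$ be the union of a uniformly random set of $\lceil3G/\tau\rceil$ cells, independent of everything else. Suppose a weight $w\le1$ equals $1$ on $R$. Its normalizing constant satisfies $Z\ge3/\tau$, and its Metropolis kernel satisfies
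$$
\Pi(y,A)\ge\tfrac12\int_Aw\,d\nu=\tfrac Z2\,\mu(A)\ge\tfrac3{2\tau}\mu(A).\tag{7}
$$
The distance to $\mu$ after $\tau$ steps is thus at most $e^{-3/2}<1/4$. So every such weight satisfies (1).

The set $R$ has at most $4G/\tau$ cells. It avoids any given collection of at most $t\le G/2$ cells with probability at least
$$
(1-8/\tau)^t\ge e^{-16t/\tau}.\tag{8}
$$

*Decoys.* Independently for each position $j\le r$, let $S_j$ consist of $\theta_j$ and a uniformly random set of $s-1$ other letters. Put $S=S_1\times\dots\times S_r$. By symmetry, $\theta$ is uniform on $S$ conditionally on $(V,R,S)$.

Let $i_S(y)=\max_{\theta'\in S}i_{\theta'}(y)$, and define
$$
W_1(y)=\begin{cases}1,&y\in R,\\ g(y,i_S(y)),&y\in V\setminus R,\\ \omega,&\text{otherwise},\end{cases}
\qquad W_0=\max\{w_{\theta,V},W_1\}.
$$
The weight $W_1$ is a function of $(V,R,S)$ alone. By (3) and the monotonicity of $g$,
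$$
W_1\le W_0\le e^KW_1.\tag{9}
$$
Let $P_0$ be the implementation's output law on $W_0$ when it receives the same minimizer as for $w_{\theta,V}$. That point still has weight $1$. Let $P_1$ be its output law on $W_1$ when it receives a point of $R$ determined by $R$.

*The change may go unnoticed.* By (3), $W_0(y)\ne w_{\theta,V}(y)$ only if $y\in R$, or if $y\in V$ and $i_S(y)>i_\theta(y)$. In the second case, put $j=i_\theta(y)+1$. The $j$th letter of $x(y)$ must then exist, differ from $\theta_j$, and lie in $S_j$. Given $\theta$, this has probability at most $(s-1)/(s^2-1)=1/(s+1)$ for each fixed word.

Fix $\theta$, $V$ and the algorithm's random coins so that the run on $w_{\theta,V}$ has the three properties in the lemma. A union bound shows that, with probability at least $1/2$, the second case occurs at no evaluated point. Independently, $R$ avoids the evaluated points with the probability in (8). When both events occur, the run on $W_0$ is identical to the run on $w_{\theta,V}$. Hence
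$$
\mathbb E\,P_0(A_\theta)\ge\tfrac18e^{-16t/\tau}.\tag{10}
$$

*Privacy.* Let $n=\lceil2K/\epsilon\rceil$, so that $n\epsilon\le2K+1$. For $X\in\{0,1\}^n$, define
$$
L_X=-\frac2{\epsilon n}\sum_{j=1}^n\log W_{X_j}.
$$
By (9), this loss has sensitivity at most $1$. Each $w_X$ is at most $1$ and equals $1$ on $R$, so the mechanism is $\tau$-mixing. Give the all-zero dataset the minimizer used for $P_0$, and give every other dataset the one used for $P_1$.

The all-zero and all-one datasets have output laws $P_0$ and $P_1$. Changing one record at a time gives
$$
P_0(A_\theta)\le e^{n\kappa\epsilon}\big(P_1(A_\theta)+n\delta\big).
$$
Conditionally on $(V,R,S)$, the law $P_1$ is fixed and $\theta$ is uniform on $s^r$ values. The sets $A_\theta$ are disjoint, so $\mathbb E\,P_1(A_\theta)\le s^{-r}$. Taking expectations and using (10) proves (4). $\blacksquare$

### A.3 Proof of Lemma 3

*The funnel property.* If $v$ and $\theta$ share exactly $b$ leading bits, then $\operatorname{dist}(v,\theta)=D+|v|-2b$, and $i_\theta(y)=\lfloor b/k\rfloor$ on $B_v$. Put $g(y,i)=64^{-(D+|v|-2ki)}$. This is at most $1$, because $ki\le|v|\le D$. On active points, the ratio $w_{\theta,V}(y)/g(y,i_\theta(y))$ lies between $1$ and $64^{2k}\le e^{9k}$, which is (3).

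*The target.* Write $B^*=B_{\theta,z_\theta}$. At most $2^{j-1}$ nodes are at distance $j\ge1$ from $\theta$, and the active part of each has volume at most $2^j\nu(B^*)$. So
$$
\frac{\mu(\mathcal Y\setminus B^*)}{\mu(B^*)}\le\sum_{j\ge1}2^{j-1}2^j64^{-j}+\omega\,2^D(D+1)J\le\frac1{30}+\frac1{64}<\frac1{20}.
$$

*Drift.* Let $h=\operatorname{dist}(v,\theta)$ on $B_{v,z_v}$, and let $h=2D+1$ off $V$. From any state, the proposal is active with probability exactly $1/J$. At an inactive state, $h$ cannot increase, and it decreases with probability $1/J$.

At an active state with $h>0$, we bound three contributions to the expected change in $h$.

- The active part of the next node toward $\theta$ is proposed with probability at least $1/(8J)$. It is accepted, and $h$ falls by $1$.
- An active proposal that raises $h$ by $j$ is accepted with probability $64^{-j}$. Such proposals contribute at most $J^{-1}\max_{j\ge1}j64^{-j}=1/(64J)$.
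- Inactive proposals contribute at most $(2D+1)\,\omega\,64^{2D}=1/(64J)$.

Thus $h$ has drift at most $-1/(11J)$ outside $B^*$. By optional stopping, the expected time to reach $B^*$ is at most $11J(2D+1)$.

*Mixing.* Let $H$ be the first time a proposal in $B^*$ is accepted. From inside $B^*$, some proposal is accepted with probability at least $1/(4J)$ at each step. So from every starting point,
$$
\mathbb EH\le4J+11J(2D+1)\le40JD\le J\ell/5 .
$$
Given $H$, the state at time $H$ is uniform on $B^*$. That law is within $1/20$ of $\mu$, and further steps cannot increase the distance. For $\tau\ge J\ell$, the distance at time $\tau$ is therefore at most $\mathbb P(H>\tau)+1/20\le1/4$. $\blacksquare$

### A.4 Proof of Theorem 2

Use the construction of Section 3.1 with $J=\lfloor\tau/\ell\rfloor\ge\tau/(2\ell)$. Let $N$ be the cost of the implementation. We may assume $N\le\tau\ell$.

By Lemma 3, each $w_{\theta,V}$ defines a $\tau$-mixing mechanism, with the same loss on every dataset. On it, the implementation outputs a point of $A_\theta$ with probability at least $0.45$. It makes more than $10N$ evaluations with probability at most $0.1$.

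We next count the nodes whose active part is evaluated. Give the algorithm a fixed point of $B_{\theta,z_\theta}$ as its minimizer, which reveals only $\theta$ and $z_\theta$. For $v\ne\theta$, call an evaluation a *guess at $v$* if it lies in a previously untried part of $B_v$ and $z_v$ has not yet been found.

Given the past, $z_v$ is uniform on the untried indices. So a guess preceded by at most $J/2$ guesses at the same node succeeds with probability at most $2/J$. The expected number of such successes is at most $2N/J$. The expected number of nodes that receive more than $J/2$ guesses is also at most $2N/J$.

The expected number of nodes whose active part is evaluated is therefore at most $1+4N/J\le1+8\ell^2$. Since $s\ge\ell^3$, this number exceeds $s/2$ with probability at most $0.1$ when $\ell$ is large. Each node carries one word.

Lemma 2 now applies with $t=10N$, after cutting the regions into sufficiently many cells. Since $\delta/\epsilon\le e^{-\ell}$, it gives
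$$
\tfrac18e^{-160N/\tau}\le e^{\kappa(18k+1)}\big(e^{-\ell/1200}+(18k+1)e^{-\ell}\big).
$$
As $k=O(\log\ell)$, we get $160N/\tau\ge\ell/1200-O(\kappa\log\ell)$. For $\kappa\le c\,\ell/\log\ell$, the right side is at least $\ell/2400$. $\blacksquare$

### A.5 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Under the stated conditions, Theorem 1 gives cost $O(\tau^2)$. If $\delta>0$, running the chain for $\tau\lceil\log_2(4/(\alpha\delta))\rceil$ steps gives error at most $\alpha\delta/4$. This is $\alpha$-accurate and, by the conversion in Section 2.1, $(\epsilon,\delta)$-private. Taking the cheaper of the two algorithms proves the upper bound.

By the same conversion, any implementation as in the corollary is $(\epsilon,\delta')$-private with $\delta'=\min\{\delta,4\alpha\}$. We have $\epsilon^2\ge C\delta'$ and $\delta'^2\le4\alpha\delta$, so
$$
\log\frac\epsilon{\delta'}\ge\frac12\log\frac C{\delta'}\ge\max\Big\{\frac12\log C,\ \frac14\log\frac1{\alpha\delta}\Big\}.
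$$
For $C$ large enough, Theorem 2 with $\kappa=1$ gives the lower bound. $\blacksquare$

**Proof of Corollary 2.** Use Section 3.1 with $\ell=T$ and $J=1$. By Lemma 3, the chain lies in $A_\theta$ after $T$ steps with probability at least $0.7$. The procedure thus outputs a point of $A_\theta$ with probability at least $0.35$, using at most $T+1\le s/2$ evaluations.

Suppose it were $\kappa\epsilon$-DP on every $\tau$-mixing mechanism. Lemma 2 would give
$$
\tfrac18e^{-16(T+1)/\tau}\le e^{\kappa(18k+1)}e^{-T/1200}.
$$
For $\tau\ge C$ we have $16(T+1)/\tau\le T/2400$. Since $k=O(\log T)$, this forces $\kappa=\Omega(T/\log T)$. $\blacksquare$

### A.6 Proof of Proposition 1

Cut $[0,1]$ into $G=\lfloor M/\tau\rfloor-1$ equal cells. Note that $G\ge M/(2\tau)\ge\tau M^{1/3}/2$. Let $N$ be the worst-case expected number of calls. If $10N>G/2$, the bound already holds, so assume otherwise.

For a uniformly random cell $\theta$, let $w_\theta$ equal $1$ on $\theta$ and $1/(20G)$ elsewhere. Use the independence Metropolis–Hastings kernel with proposal density $q_\theta=(1+G\mathbf 1_\theta)/2$. Since $q_\theta\le G$, condition (2) holds for every weight.

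The target for $w_\theta$ gives $\theta$ probability at least $0.95$ and has density at most $2q_\theta$. Hence $\Pi(y,\cdot)\ge\mu/2$, and (1) holds. With probability at least $0.45-0.2=1/4$, the algorithm outputs a point of $\theta$ within $5N$ calls. Given $q_\theta$, these calls can be simulated with at most $10N$ evaluations of the weight.

Let $R$ be a uniformly random set of $\lceil3G/\tau\rceil$ cells containing $\theta$. Let $W$ equal $1$ on $R$ and $1/(20G)$ elsewhere. For any independence proposal with density $q\ge1/2$, accepted moves have density
$$
\min\{q(y'),\,q(y)W(y')/W(y)\}\ge W(y')/2 .
$$
So (7) holds, and with it (1).

Take two adjacent datasets, both with weight $W$. The first has proposal $q_\theta$ and the same minimizer as $w_\theta$. The second has the uniform proposal and a minimizer determined by $R$.

On the first dataset, couple the run with the run on $w_\theta$. The bound (8) also applies to $R\setminus\theta$, so the output lies in $\theta$ with probability at least $\frac14e^{-160N/\tau}$. On the second dataset, the run is independent of $\theta$ given $R$, and $\theta$ is uniform among the cells of $R$. So the output lies in $\theta$ with probability at most $\tau/(3G)\le M^{-1/3}$.

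Privacy now gives $\frac14e^{-160N/\tau}\le e\,M^{-1/3}$, and hence $N\ge c\,\tau\log M$. $\blacksquare$

### A.7 Proof of Proposition 2

The upper bound is Theorem 1 with $M=2^d$.

For the lower bound, let $r$ be the power of two in $[40\log d,\,80\log d)$, and put $k=d/r$ and $s=2^{k/2}$. Treat each point as a cell and as a word of $r$ blocks of $k$ bits. Take $V=\mathcal Y$ and $A_\theta=\{\theta\}$.

Set $h(\theta)=0$. If $y\ne\theta$ has $i=i_\theta(y)$ correct leading blocks and $j\in\{1,\dots,k\}$ wrong bits in the next block, set
$$
h(y)=k(r-i-1)+j .
$$
Let $w_\theta=d^{-2h}$. Then (3) holds with $g(y,i)=d^{-2k(r-i)}$ and $K=2k\log d\le d/20$. At most $\binom kj2^{h-j}\le d^h$ points have height $h\ge1$, so $\mu(\theta)\ge1-1/(d-1)\ge0.95$.

The value of $j$ is determined by $h$; call it $j(h)$. Put $\psi(h)=\sum_{b=1}^h1/j(b)$, which is at most $r(1+\log k)$. Away from $\theta$, one of the $j$ wrong bits is flipped with probability at least $j/(2d)$. This lowers $h$, and lowers $\psi$ by at least $1/j$. A proposal that raises $h$ by $b$ raises $\psi$ by at most $b$ and is accepted with probability $d^{-2b}$.

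The drift of $\psi$ is therefore at most $-1/(2d)+d^{-2}\le-1/(3d)$. The expected time to reach $\theta$ is at most $3dr(1+\log k)=O(d\log^2d)$. As in Appendix A.3, Markov's inequality gives (1) for $\tau\ge Cd\log^2d$.

We may assume that the cost satisfies $N\le\tau d$. Since $\tau\le2^{\sqrt d}$ and $k>d/(80\log d)$, we have $10N\le s/2$ for large $d$. With probability at least $0.35$, the implementation outputs $\theta$ within $10N$ evaluations. Lemma 2 with $\kappa=1$ and $\delta=0$ gives
$$
\tfrac18e^{-160N/\tau}\le e^{d/10+1}\,2^{-d/2},
$$
so $N\ge c\,\tau d$. $\blacksquare$
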